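# On the Complexity of Approximating Quantified CSPs and the Covering Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We locate the approximability thresholds of several problems above NP. In a quantified $k$-CSP, a player and an opponent take turns setting Boolean variables, and the player is paid the weight of the satisfied constraints. For large constant $k$, distinguishing value $1$ from value at most $s$ is

- PSPACE-hard for $s=2^{-k+o(k)}$, and in P for $s<2^{-k}$;
- against an opponent who moves at random, PSPACE-hard for $s=2^{-k/2+o(k)}$, and in NP for $s<2^{-k/2}$; and
- with a fixed number $J\ge2$ of moves, the last by the player, hard for level $J$ of the Polynomial Hierarchy for $s=2^{-k/J+o(k)}$, and in level $J-1$ for $s<2^{-k/J}$.

We also show that the covering radius of a binary linear code is $\Pi_2^p$-hard to approximate to within $2-\epsilon$ for every constant $\epsilon>0$. This matches the known AM protocol for factor $2$. The hardness results rest on the solution of an agreement testing problem, combined with list decoding.

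## 1. Introduction

Many optimization problems involve an opponent, and their exact versions lie above NP. As the permitted error grows, such a problem may fall into a smaller class. We would like to know where this happens.

The basic example is constraint satisfaction with quantifiers. Condon, Feigenbaum, Lund and Shor showed that approximating its value to within some constant is PSPACE-hard, both against an adversary [3] and against a random opponent [4]. Ko and Lin [16] proved the analogue for each level of the Polynomial Hierarchy. Later work treated bounded occurrences [13], shorter debates [8], and Arthur–Merlin classes [7, 1]. With $k$ variables per constraint, these results give soundness $2^{-ck}$ for unspecified constants $c>0$. For NP, by contrast, the right exponent is known. Samorodnitsky and Trevisan [22] obtained $2^{-k+o(k)}$, and Håstad and Khot [11] did so with perfect completeness.

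Mossel and Umans [20] found a sharp threshold above NP. The VC dimension of a circuit is $\Sigma_3^p$-hard to approximate below factor $2$, and approximable in AM at factor $2$. They observed that the hardness results of Ko and Lin had no matching upper bounds. Guruswami, Micciancio and Regev [9] then studied the covering radius of linear codes, whose exact version is $\Pi_2^p$-complete [19]. They gave an AM protocol for factor $2$ and proved $\Pi_2^p$-hardness for some constant factor, leaving the threshold undetermined. Recently Hirahara and Ohsaka [14] obtained optimal PSPACE-hardness of approximation for CSP reconfiguration, a problem without an opponent.

In this paper we determine the leading exponent for quantified Boolean $k$-CSPs with perfect completeness, and the exact threshold for the covering radius. For all sufficiently large constants $k$:

- against an adversary, soundness $2^{-k+O(k^{2/3})}$ is PSPACE-hard, and soundness below $2^{-k}$ is in P;
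- against a random opponent, soundness $2^{-k/2+O(k^{2/3})}$ is PSPACE-hard, and soundness below $2^{-k/2}$ is in NP; and
- with $J\ge 2$ moves, for fixed $J$, soundness $2^{-k/J+O(\sqrt k)}$ is hard for level $J$, and soundness below $2^{-k/J}$ is in level $J-1$.

In the language of proof checking, consider non-adaptive debate verifiers with logarithmic randomness and perfect completeness. Unless the classes involved collapse, their optimal *amortized query complexity* (bits read per halving of the error) is $1$ for PSPACE, $2$ for PSPACE with a random debater, and $J$ for level $J$ with $J$ moves. Finally, approximating the covering radius of a binary linear code to within any constant below $2$ is $\Pi_2^p$-complete.

Section 3 contains the common technical component. Section 4 combines it with the idea, due to Mossel and Umans, of list decoding the opponent's move. The upper bounds in Section 5 are elementary. The main construction is in Section 6. There a short commitment is tested at many time scales, and a cheating player must either pay at every scale or become predictable. Section 7 treats the covering radius.

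## 2. Preliminaries

A distribution is *explicit* if it is given as a list of outcomes with positive rational probabilities. Logarithms are to base $2$.

**Definition 2.1.** A *quantified $k$-CSP* $I$ has Boolean variables divided into ordered, possibly empty blocks, and an explicit distribution on constraints. Each constraint is a predicate of at most $k$ variables. Players $\exists$ and $\forall$ set the blocks alternately, in full view of each other, with $\exists$ moving last. The payoff to $\exists$ is the probability that a random constraint is satisfied. We write $\mathrm{val}(I)$ for the value of this zero-sum game, and $\mathrm{rval}(I)$ for the best expected payoff when $\forall$ plays uniformly random bits.

Clearly $\mathrm{val}(I)\le\mathrm{rval}(I)$. For constants $k$ and $s<1$ we consider the following problem.

> **Gap-QCSP$(k,s)$**
>
> *Instance:* A quantified $k$-CSP $I$.
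>
> *YES:* $\mathrm{val}(I)=1$.
>
> *NO:* $\mathrm{val}(I)\le s$.

In the stochastic version, Gap-SCSP$(k,s)$, the NO case is $\mathrm{rval}(I)\le s$. The restriction of Gap-QCSP to $J$ blocks is Gap-QCSP$_J$.

A promise problem is in a class if some language of that class separates its two cases. All three problems are in PSPACE. The last is in $\mathcal C_J$, which denotes $\Sigma_J^p$ for odd $J$ and $\Pi_J^p$ for even $J$.

We use three known results. The first provides PCPs of proximity [2, 5], in the form given in [7, Lemma 9(i)].

**Theorem 2.2.** There are a constant $\beta_0>0$ and a polynomial-time algorithm that converts a nondeterministic circuit into a list of two-variable constraints. The variables are the input bits and auxiliary variables over a fixed alphabet. Every accepted input extends to an assignment satisfying all constraints. If an input has relative distance at least $\alpha\in[0,1]$ from every accepted input, then every extension violates at least a $\beta_0\alpha$ fraction.

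**Theorem 2.3 (Rao [21]).** Fix an answer alphabet and $\delta,\eta>0$. For all sufficiently large $R$, the following holds for every two-prover game of value at most $\omega$. In its $R$-fold parallel repetition, the provers win at least $(\omega+\delta)R$ copies with probability at most $\eta$.

**Theorem 2.4 (Guruswami and Sudan [10], with the Johnson bound).** Fix a prime power $q$ and $\gamma>0$. There is a polynomial-time computable $q$-ary code $\mathrm{Enc}$ with the following property. For any word $x$, the set $\mathrm{List}(x)$ of messages whose encodings agree with $x$ on at least a $1/q+\gamma$ fraction of positions has constant size and is computable in polynomial time.

We also use the standard constructions of fields of characteristic $2$, of polynomial-size $k$-wise independent sample spaces, and of constant-degree expander multigraphs of every size.

## 3. An agreement testing problem

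In our reductions, $\exists$ claims that a valid history of play agrees with the actual history at the places being read. We need to verify this claim so that almost every bit of proof that is read halves the error.

Fix a finite alphabet $\Sigma$. The input consists of an explicit distribution $\mu$ on a set $\mathcal U$, and a nondeterministic circuit accepting a set $\mathcal H\subseteq\Sigma^{\mathcal U}$. For $\Gamma\subseteq\mathcal U\times\Sigma$, put
$$\mathrm{agr}(\Gamma)=\max_{h\in\mathcal H}\ \Pr_{U\sim\mu}[(U,h_U)\in\Gamma],$$
with value $0$ if $\mathcal H$ is empty. The constructions below do not depend on $\Gamma$.

Write each symbol $h_U$ in binary, repeat it $\lceil|\mathcal U|\mu(U)\rceil$ times, apply Theorem 2.2, and identify the copies. We obtain constraints on the variables $U\in\mathcal U$ and on auxiliary variables. An assignment whose $\mathcal U$-part has $\mu$-distance $\alpha$ from $\mathcal H$ violates at least a $\beta\alpha$ fraction of them, for a constant $\beta=\beta(\Sigma)\le1/2$. Here the distance to the empty set is $1$. We may assume that each constraint is individually satisfiable. Otherwise $\mathcal H=\emptyset$, and we use the two constraints $z=0$ and $z=1$ instead.

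Now define a two-prover game with parameters $\theta\in(0,1]$ and $R$. In one coordinate:

- The first prover receives $U\sim\mu$ and a random constraint $c$. Its answer assigns values to $U$ and to the variables of $c$, and must satisfy $c$.
- With probability $1-\theta$, the second prover receives the same question. Otherwise it receives one of the three variables at random, and answers with a value for it.

Take $R$ independent coordinates. Call the question tuples $W$ and $V$, and their answer sets $\Lambda_W$ and $\Lambda_V$. Answers are also called *labels*. Let $\pi:\Lambda_W\to\Lambda_V$ be restriction, and let $\mathrm{dec}_i(r)$ be the value that $r\in\Lambda_W$ gives to $U_i$ in coordinate $i$.

Every $h\in\mathcal H$ yields labels that are always consistent under $\pi$ and satisfy $\mathrm{dec}_i(r)=h_{U_i}$. The game is also smooth in the sense of Khot [15]: given $W$, two distinct labels have the same projection with probability at most $\theta$.

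Call $r\in\Lambda_W$ *heavy* if $(U_i,\mathrm{dec}_i(r))\in\Gamma$ for more than $(\mathrm{agr}(\Gamma)+\eta)R$ values of $i$.

**Lemma 3.1.** Let $R$ be sufficiently large in terms of $\Sigma,\theta,\eta$, and let $i\in[R]$ be uniform and independent of $(W,V)$. Suppose the first prover chooses $r$ knowing $W$, and the second chooses $r'$ knowing $(V,i,U_i)$, possibly at random. Then for every $\Gamma$,
$$\Pr[r\text{ is heavy and }\pi(r)=r']\le\eta,$$
and consequently
$$\Pr[\pi(r)=r'\text{ and }(U_i,\mathrm{dec}_i(r))\in\Gamma]\le\mathrm{agr}(\Gamma)+2\eta.$$

*Proof.* Write $p=\mathrm{agr}(\Gamma)$. Consider deterministic strategies for one coordinate that are inconsistent with probability $\kappa$. The second prover's answers on single variables form an assignment, from which the first prover deviates with probability at most $3\kappa/\theta$. This assignment violates at most a $3\kappa/\theta$ fraction of the constraints, so it is within distance $3\kappa/(\theta\beta)$ of $\mathcal H$. Hence $U$ and the first prover's value for it form a pair in $\Gamma$ with probability at most $p+C\kappa$, where $C=6/(\theta\beta)$.

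Give the second prover an additional flag, raised with probability $\lambda=1/(C+1)$. If it is raised, the referee tests membership in $\Gamma$. Otherwise the referee tests consistency. This game has value at most
$$(1-\lambda)(1-\kappa)+\lambda(p+C\kappa)=1-\lambda+\lambda p.$$

Return to the strategies in the lemma. Fix $i$, both questions in coordinate $i$, and the provers' randomness. We obtain strategies for $R-1$ copies of the flagged game that ignore the flags.

Suppose $r$ is heavy and $\pi(r)=r'$. Then all these copies are consistent, and at least a $p+\eta/2$ fraction pass the test for $\Gamma$. By Chebyshev's inequality over the flags, with probability at least $1/2$ the provers win at least a $1-\lambda+\lambda p+\lambda\eta/4$ fraction of the copies. By Theorem 2.3, such a win has probability at most $\eta/2$. This proves the first bound. The second follows because $i$ is independent of $(W,r)$. ∎

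**Theorem 3.2.** Fix $\Sigma$, $t\ge1$ and $\epsilon>0$, and put $b=2t^2$. In polynomial time one can construct a *tester* of the following form. Given $U$, it tosses coins and reads $b+8t$ bits of a proof, at positions determined by $U$ and the coins. It is then handed a symbol of $\Sigma$, and accepts or rejects. The joint distribution of $U\sim\mu$ and the coins is explicit, and:

1. For every $h\in\mathcal H$ there is a proof with which the tester always accepts $h_U$.
2. For every proof, every $\mathcal A\subseteq\mathcal U$, and every function $x:\mathcal A\to\Sigma$ with graph $\Gamma$,
$$\Pr[U\in\mathcal A\text{ and the tester accepts }x(U)]\le2^{1-b}\mu(\mathcal A)+4\,\mathrm{agr}(\Gamma)+\epsilon.$$

It is essential that the factor $4$ depends on neither $b$ nor $\epsilon$. The tester adapts that of Håstad and Khot [11], with an additional term that makes it decode a symbol, in the spirit of [6]. The conditioning step in the analysis follows Håstad and Wigderson [12].

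*Proof.* The proof string consists of tables $A_W:\mathbb F_2^{\Lambda_W}\to\mathbb F_2$ and $B_V:\mathbb F_2^{\Lambda_V}\to\mathbb F_2$. The tester performs two independent runs of the following procedure, with the same $U$ and the same symbol $x$.

Choose $i$ uniformly, and choose $V$ conditioned on $U_i=U$. Choose $W_1,\dots,W_t$ independently, conditioned on $V$ and on $U_i=U$, and let $\pi_1,\dots,\pi_t$ be their projections. For $p,q\in[t]$, choose uniformly random functions
$$f_p,u_p:\Lambda_V\to\mathbb F_2,\qquad g_q,v_q:\Lambda_{W_q}\to\mathbb F_2,\qquad P_{pq}:\Sigma\to\mathbb F_2.$$
For all $p,q$, check that
$$A_{W_q}\big(g_q+f_p\circ\pi_q+(u_p\circ\pi_q)v_q+P_{pq}\circ\mathrm{dec}_i\big)=A_{W_q}(g_q)+B_V(f_p)+B_V(u_p)A_{W_q}(v_q)+P_{pq}(x).$$
A run reads $t^2+4t$ bits. Part 1 follows by letting each table evaluate its argument at the label obtained from $h$.

For part 2, fix $U\in\mathcal A$, $i$ and $V$, and put $x=x(U)$. A run accepts with probability $2^{-t^2}\sum_{S\subseteq[t]^2}\mathrm{bias}(S)$. Here $\mathrm{bias}(S)$ is the expectation of $-1$ raised to the number of failed equations in $S$.

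Suppose $(p,q)\in S$. Fix all randomness except $f_p,u_p,W_q,g_q,v_q,P_{pq}$, and drop the subscripts. The other equations in row $p$ depend only on $(f,u)$. Those in column $q$ depend only on $(W,g,v)$. Expand the factor $(-1)^{B_V(u)A_W(v)}$ using
$$(-1)^{yz}=\tfrac12\big(1+(-1)^y+(-1)^z-(-1)^{y+z}\big).$$
The conditional bias is then at most twice the absolute value of an expression
$$\mathbb E\Big[F(f,u)\,G_W(g,v)\,(-1)^{A_W(g+f\circ\pi+(u\circ\pi)v+P\circ\mathrm{dec}_i)+P(x)}\Big],\tag{1}$$
where $F$ and $G_W$ take values $\pm1$, and $F$ does not depend on $W$.

For $\alpha\subseteq\Lambda_W$, let $\chi_\alpha(g)=(-1)^{\sum_{r\in\alpha}g(r)}$, and let $\hat A_W(\alpha)$ be the corresponding Fourier coefficient of $(-1)^{A_W}$. Let $\pi_2(\alpha)$ be the set of labels with an odd number of preimages in $\alpha$. Call $\alpha$ *matching* if $x$ is the unique symbol occurring an odd number of times among the $\mathrm{dec}_i(r)$, $r\in\alpha$.

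Averaging over $P$ removes the non-matching terms. Averaging over $f$ and $g$ then turns (1) into
$$\mathbb E_W\sum_{\alpha\text{ matching}}\hat A_W(\alpha)\ \mathbb E_{u,v}\Big[\hat F_u(\pi_2(\alpha))\,\hat G_{W,v}(\alpha)\,\chi_\alpha((u\circ\pi)v)\Big],$$
where $F$ and $G_W$ are expanded in their first arguments.

The bilinear form $\sum_{r\in\alpha}u(\pi(r))v(r)$ has rank $|\pi(\alpha)|$. So the inner expectation has absolute value at most
$$2^{-|\pi(\alpha)|/2}\big(\mathbb E_u\hat F_u(\pi_2(\alpha))^2\big)^{1/2}\big(\mathbb E_v\hat G_{W,v}(\alpha)^2\big)^{1/2}.$$
Apply Cauchy–Schwarz, and then Parseval's identity for $G_W$ and for $F$. This bounds (1) in absolute value by $\sqrt\Delta$, where
$$\Delta=\Delta(U,i,V)=\max_{Y\subseteq\Lambda_V}\ \mathbb E_W\sum_{\substack{\alpha\text{ matching}\\ \pi_2(\alpha)=Y}}\hat A_W(\alpha)^2\,2^{-|\pi(\alpha)|}.$$
Given $U$, both runs therefore accept with probability at most
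$$\big(2^{-t^2}+2\,\mathbb E_{i,V}\sqrt\Delta\big)^2\le2^{1-b}+8\,\mathbb E_{i,V}\Delta.\tag{2}$$

Let $Y(U,i,V)$ attain the maximum. Sample $(W,V,i)$ as in the game, put $U=U_i$, and draw $\alpha$ with probability $\hat A_W(\alpha)^2$. Then $\mathbb E[1_{\mathcal A}\Delta]$ is the expectation of $2^{-|\pi(\alpha)|}$ times the indicator that $U\in\mathcal A$, $\alpha$ is matching, and $\pi_2(\alpha)=Y$.

Fix an integer $M$. Except with probability $(M+1)^2\theta$, the map $\pi$ is injective on the first $\min(|\alpha|,M+1)$ members of $\alpha$. When it is, there are three cases.

- *$|\alpha|>M$.* This contributes at most $2^{-M}$.
- *$|\alpha|\le M$ and $\alpha$ has no heavy member.* The probability over $i$ that $U\in\mathcal A$ and $\alpha$ is matching is at most $|\alpha|(\mathrm{agr}(\Gamma)+\eta)$. Since $|\alpha|2^{-|\alpha|}\le1/2$, this contributes at most $(\mathrm{agr}(\Gamma)+\eta)/2$.
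- *$|\alpha|\le M$ and $\alpha$ has a heavy member.* Let the first prover answer with such a member, and the second with a random member of $Y$. When $Y=\pi(\alpha)$, they are consistent with probability at least $1/M$. By Lemma 3.1, this contributes at most $M\eta$.

Choose $M$ large, and then $\theta$ and $\eta$ small. We get $\mathbb E[1_{\mathcal A}\Delta]\le\mathrm{agr}(\Gamma)/2+\epsilon/8$, and (2) finishes the proof. ∎

## 4. Hardness in the Polynomial Hierarchy

**Theorem 4.1.** For every $J\ge2$ there is a constant $C$ such that, for all sufficiently large $k$, Gap-QCSP$_J(k,2^{-k/J+C\sqrt k})$ is $\mathcal C_J$-hard.

*Proof.* We reduce from the truth of an alternating formula $Q_1z_1\cdots\exists z_J\,\phi(z_1,\dots,z_J)$. A *position* of length $j$ assigns the strings $z_1,\dots,z_j$. It is *lost* if the remaining formula is false.

Take the largest $t$ for which $Jb+8t\le k$, where $b=2t^2$. Then $b=k/J-O(\sqrt k)$. Use the binary code of Theorem 2.4 with $\gamma=1/(2b)$, and let $\ell$ bound its list size.

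Each block $j<J$ has one variable per bit of a codeword. A message for block $j$ describes a set of at most $\ell^j$ positions of length $j$. Malformed messages describe the empty set.

Call a history $(y_1,\dots,y_{J-1})$ *valid* if there are sets of positions $S_0,\dots,S_J$ as follows.

- $S_0$ consists of the empty position, and every member of $S_J$ satisfies $\phi$.
- If $j$ is existential, $S_j$ consists of one extension of each member of $S_{j-1}$. If also $j<J$, then $y_j=\mathrm{Enc}(S_j)$.
- If $j$ is universal, $S_j$ consists of all positions that extend a member of $S_{j-1}$ and lie in some set of $\mathrm{List}(y_j)$.

We have $|S_j|\le\ell^{j+1}$ for universal $j$ and $|S_j|\le\ell^j$ for existential $j$. So the required messages exist, and validity is an NP condition.

Let $U$ consist of $b$ independent uniform locations in each of the first $J-1$ blocks. A history defines a string $h$, where $h_U$ lists its bits at those locations. Let $\mathcal H$ be the set of strings arising from valid histories. Block $J$ is the proof for the tester of Theorem 3.2, with $\epsilon=2^{-b}$. A constraint samples $U$, reads the actual history there, and hands the result to the tester. It involves at most $Jb+8t$ variables.

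**Claim 4.2.** If the formula is true, the value is $1$.

Player $\exists$ maintains the sets $S_j$, extending positions by a winning strategy. Whatever $\forall$ plays, the actual history is valid, and part 1 of Theorem 3.2 applies.

**Claim 4.3.** If the formula is false, the value is at most $15\cdot2^{-b}$.

Write $x_j$ for the actual moves. At block $j$, player $\forall$ considers every lost position lying in a set of $\mathrm{List}(x_{j-1})$, or the empty position if $j=1$. He chooses a lost extension of each, and plays the encoding of these at most $\ell^j$ extensions.

Suppose a valid history $y$ agrees with $x$ on at least a $1/2+\gamma$ fraction of every block $j<J$. We show by induction that each $S_j$ contains a lost position. At an existential step, every extension of a lost position is lost. At a universal step, $S_{j-1}\in\mathrm{List}(x_{j-1})$ or $j=1$, so $\forall$ has extended its lost position. His set belongs to $\mathrm{List}(y_j)$, so the extension is in $S_j$. This contradicts the condition on $S_J$.

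Thus each valid history agrees with $x$ at $U$ with probability at most $(1/2+\gamma)^b\le3\cdot2^{-b}$. Part 2 of Theorem 3.2, with $\mathcal A=\mathcal U$, gives the claim and the theorem. ∎

## 5. Approximation in smaller classes

**Theorem 5.1.** For all constants $k$, $J\ge2$ and rational $s$:

1. Gap-QCSP$(k,s)$ is in P if $s<2^{-k}$.
2. Gap-SCSP$(k,s)$ is in NP if $s<2^{-k/2}$.
3. Gap-QCSP$_J(k,s)$ is in $\mathcal C_{J-1}$ if $s<2^{-k/J}$.

*Proof.* Let a constraint $c$ have $e(c)$ existential and $a(c)$ universal variables.

Suppose $\mathbb E_c2^{-e(c)}>s$. Accept if $\exists$ can win each constraint when it is played alone. This takes polynomial time and accepts all YES instances. If it accepts, let $\exists$ play uniformly at random. Against any opponent, he follows the winning strategy for $c$ with probability $2^{-e(c)}$. Hence $\mathrm{rval}\ge\mathrm{val}>s$. This proves part 1.

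For part 2, note that $2^{-e(c)}+2^{-a(c)}\ge2\cdot2^{-k/2}$. So if the preceding test does not apply, then $\mathbb E_c2^{-a(c)}>s$. In that case accept if some assignment satisfies all constraints. All YES instances are accepted. Conversely, let $\exists$ play his part of such an assignment. A random opponent matches it on $c$ with probability $2^{-a(c)}$, so $\mathrm{rval}>s$.

For part 3, let $c$ have $b_j(c)$ variables in block $j$. By convexity, some $j$ has $\mathbb E_c2^{-b_j(c)}\ge2^{-k/J}>s$. Let $\Omega$ be a polynomial-size $k$-wise independent space of assignments to block $j$. By averaging, for every assignment $x$ to that block, some $\omega\in\Omega$ coincides with $x$ on a set of constraints of weight greater than $s$.

- *Block $j$ is universal.* Accept if the value is $1$ when that block is restricted to $\Omega$. All YES instances are accepted. If the test accepts, then in the original game $\exists$ can respond to $x$ as though the corresponding $\omega$ had been played. He earns more than $s$.
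- *Block $j<J$ is existential.* Accept if the value exceeds $s$ when that block is restricted to $\Omega$. All NO instances are rejected. In a YES instance, $\exists$ replaces his winning move $x$ by the corresponding $\omega$, and continues as though he had played $x$. He earns more than $s$.
- *$j=J$.* Accept if $\exists$ can ensure the following after $J-2$ moves: for every setting of block $J-1$, each constraint is individually satisfiable by block $J$. This condition is decidable in polynomial time, one constraint at a time. All YES instances are accepted. If the test accepts, a random last move earns more than $s$ in expectation.

In the first two cases, a quantifier has become a polynomial-size conjunction or disjunction, and each level of the hierarchy is closed under these. In the third, two quantifiers have been removed. Each test is therefore in $\mathcal C_{J-1}$. ∎

## 6. PSPACE-hardness

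**Theorem 6.1.** There is a constant $C$ such that, for all sufficiently large $k$, both Gap-QCSP$(k,2^{-k+Ck^{2/3}})$ and Gap-SCSP$(k,2^{-k/2+Ck^{2/3}})$ are PSPACE-hard.

We need two lemmas. The first gives an interactive proof in which Arthur's coins are predictable along any accepted transcript for a false statement. The batching of claims along curves is standard, and related uses appear in [4, 1]. The predictor is the halving algorithm [17].

**Lemma 6.2.** Fix $\epsilon>0$, and let $\psi$ be a quantified Boolean formula. There is $T=\mathrm{poly}(|\psi|)$, with $T\ge1/\epsilon$, such that for every $B\ge1$ there is a protocol of the following form. In step $s=1,\dots,T$, Merlin sends a message and then Arthur sends $r_s\in\{0,1\}^B$. The transcript has length $\mathrm{poly}(|\psi|,B)$ and is checked in polynomial time. Let $\tau_s$ be the part of the transcript preceding $r_s$.

1. If $\psi$ is true, Merlin can always make the transcript accepted.
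2. If $\psi$ is false, there is a function $\mathrm{pred}$ with this property. In every accepted transcript, and for every sequence $s_1<s_2<\cdots$ of steps, $r_{s_{j+1}}=\mathrm{pred}(\tau_{s_j},s_{j+1})$ for all but $\epsilon T$ values of $j$.

*Proof.* The arithmetization of Shamir [23] and Shen [24] gives polynomials $g_0,\dots,g_m$ of total degree at most $d$, over any field of characteristic $2$, with $m,d=\mathrm{poly}(|\psi|)$. The polynomial $g_0$ is efficiently computable, and $g_m$ is the constant truth value of $\psi$. For $j\ge1$, the value $g_j(w)$ is efficiently computable from $w$ and the values $g_{j-1}(w^0),g_{j-1}(w^1)$. The points $w^0,w^1$ are obtained by setting one specified coordinate of $w$ to $0$ and to $1$.

Set
$$T_1=\lceil2m/\epsilon\rceil,\quad D=2dT_1,\quad T_2=\lceil2(2\log D+1)/\epsilon\rceil,\quad T=T_1T_2,$$
and work over the field of size $2^{BT_2}$. A *claim of level $j$* asserts a value of $g_j$ at some point. We start with the claim $g_m(0)=1$ and run $T_1$ phases. Claims are never discarded.

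In a phase, for each $j<m$, interpolate a curve $\gamma_j$ of degree less than $2T_1$ through the points $w^0,w^1$ of all current claims of level $j+1$. Use the zero curve if there are none. Merlin sends univariate polynomials $p_j$ of degree at most $D$, purporting to be $g_j\circ\gamma_j$. The values they assign to these points must imply the claims.

Arthur then sends a field element $r$, and the claims $g_j(\gamma_j(r))=p_j(r)$ are added. The element $r$ is sent in $T_2$ steps of $B$ bits, with Merlin silent in between. At the end we accept if all of Merlin's messages were legal and all claims of level $0$ are true. Part 1 is immediate.

Suppose $\psi$ is false and the transcript is accepted. Before any phase, the lowest level $j$ of a false claim is at least $1$. Hence $p_{j-1}\ne g_{j-1}\circ\gamma_{j-1}$, and these polynomials agree on a set $\mathcal B$ of size at most $D$. If $r\notin\mathcal B$, the lowest false level drops. So $r\in\mathcal B$ in all but $m$ phases.

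For $s<s'$ in the same phase, consider the members of $\mathcal B$ consistent with the pieces of $r$ already in $\tau_s$. Let $\mathrm{pred}(\tau_s,s')$ be their most common piece at step $s'$. On all other arguments, define $\mathrm{pred}$ arbitrarily.

When $r\in\mathcal B$, a wrong prediction from $s_j$ at least halves the consistent set by step $s_{j+2}$, or by the end of the phase. Treating even and odd $j$ separately gives at most $2\log D$ errors within the phase. There is at most one more error on entering it. In total there are at most $mT_2+T_1(2\log D+1)\le\epsilon T$ errors. ∎

The second lemma gives a code whose lists remain short when the tuples of positions are reweighted.

**Lemma 6.3.** Fix integers $b,Z\ge1$, and put $\epsilon=2^{-Z}$ and $Q=3(b+Z)2^b$. There is a polynomial-time computable code $\mathrm{Com}:\{0,1\}^\kappa\to\{0,1\}^n$ such that, for every $x\in\{0,1\}^n$ and $p:[n]^b\to[0,1]$, fewer than $Q$ messages $y$ satisfy
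$$\mathbb E_{e\in[n]^b}\big[p(e)\,1\{\mathrm{Com}(y)_e=x_e\}\big]>2^{1-b}\,\mathbb E_e\,p(e)+2\epsilon.\tag{3}$$

*Proof.* Take a polynomial-size field of characteristic $2$ with at least $bQ^2\kappa/\epsilon$ elements. View $y$ as a polynomial of degree less than $\kappa$. A position is a pair $(\xi,P)$, where $\xi$ is a field element and $P$ is a polynomial of degree less than $Q$. The codeword's entry there is the first bit of $P(y(\xi))$.

Fix $Q$ distinct messages. Except with probability $\epsilon$, their values $y(\xi)$ are distinct at each of the $b$ positions. Conditioned on this, their $b$-bit patterns are independent and uniform. By the Chernoff bound, some pattern occurs more than $2^{1-b}Q$ times with probability at most $2^b\exp(-b-Z)\le\epsilon$. So the average of the left side of (3) over these messages is at most the right side. ∎

*Proof of Theorem 6.1.* Let $t=\lfloor k^{1/3}\rfloor$ and $b=2t^2$. The integers $L$ and $a$ are chosen at the end. Put $Z=2Lb$ and $\epsilon=2^{-Z}$, and take $T$ and $Q$ from the lemmas.

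**The moves.** Play traverses a $T$-ary tree of height $L$ from left to right. At a leaf $v$, player $\exists$ writes a *commitment* $x_v\in\{0,1\}^n$, and then $\forall$ writes a *symbol* $z_v\in\{0,1\}^a$. On leaving an internal node $E$, player $\exists$ writes a proof for a tester attached to $E$. Consecutive moves of $\exists$ form one block.

Each node $E$ of height $i\ge1$ carries its own run of the protocol of Lemma 6.2, with $B=aT^{i-1}$. Arthur's move $r_s$ is the concatenation of the symbols under the $s$-th child of $E$. The intended commitment at $v$ is $\mathrm{Com}(y_v)$, where $y_v$ has $L$ components, padded to a common length. If $v$ lies under the $s$-th child of its ancestor of height $i$, then component $i$ is the prefix $\tau_s$ of that ancestor's run.

**The constraints.** A constraint chooses a uniform leaf $v$ and a uniform $e\in[n]^b$. It reads $z_v$ and the bits $(x_v)_e$. It hands this same pair to the testers of all $L$ ancestors of $v$, and is satisfied if they all accept. Its arity is at most
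$$a+b+L(b+8t).\tag{4}$$

The testers come from Theorem 3.2 with parameters $t$ and $\epsilon$, by induction on height. For a node $E$ of height $i$, the index $U$ consists of a uniform leaf $v$ under $E$, the tuple $e$, and the coins of the testers at heights $1,\dots,i-1$ above $v$. The set $\mathcal H_E$ consists of all strings of the form
$$h_U=(\tilde z_v,\mathrm{Com}(\tilde y_v)_e)$$
for which some accepted transcript satisfies two conditions. Its Arthur moves are the concatenations of the $\tilde z_v$. Its prefix $\tau_s$ is component $i$ of $\tilde y_v$ for every $v$ under child $s$.

This is an NP condition. Since $L$ is constant, the whole construction takes polynomial time.

**Claim 6.4.** If $\psi$ is true, then $\mathrm{val}=1$.

Player $\exists$ follows Merlin's strategy in every run and makes the intended commitments. When play leaves $E$, the actual moves define a member of $\mathcal H_E$, and he writes the corresponding proof.

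**Claim 6.5.** Suppose $\psi$ is false. One can designate at most $M=LZ4^bQ$ *forbidden* symbols at each leaf $v$, depending only on moves before $z_v$, so that the following holds. In every play, if an $f$ fraction of the leaves receive forbidden symbols, the payoff is at most
$$(22\cdot2^{-b})^L+8f+34Z\epsilon.$$

*Proof.* Let $F$ be a node of height $i-1$, and let $v$ be a leaf under it. Define $p_{F,v}(e)$ as the probability, given $v$ and $e$, that the testers at heights $1,\dots,i-1$ all accept. Let $p_F$ be its average over $v$ and $e$. These quantities are determined once play leaves $F$. Leaves have $p_F=1$, and at the root $p_F$ is the payoff.

Let $F$ be a node other than the root. Lemma 6.3, applied to $x_v$ and $p_{F,v}$, gives each leaf $v$ under $F$ a list of fewer than $Q$ messages. Call $\tau$ a *suspect* of $F$ if the leaves whose lists contain a message with component $i$ equal to $\tau$ carry more than a $2^{-b}$ fraction of $\sum_v\mathbb E_e\,p_{F,v}(e)$. There are at most $2^bQ$ suspects.

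For $0\le j<Z$, put $F$ in *class* $j$ if $2^{-j-1}<p_F\le2^{-j}$.

Now consider a leaf $v$ under child $s'$ of an ancestor $E$. In each class, take the last $2^b$ children of $E$ preceding child $s'$, or all of them if there are fewer. For each suspect $\tau$ of each of these children, $\mathrm{pred}(\tau,s')$ assigns a symbol to $v$. Forbid all these symbols, for all ancestors $E$. Their number is at most $L\cdot Z\cdot2^b\cdot2^bQ=M$.

Fix a play and a node $E$ of height $i$. Write $p_s$ for the value $p_F$ at its $s$-th child, and $\bar p$ for the average of these values. Let $f_E$ be the fraction of leaves under $E$ that receive forbidden symbols. We apply part 2 of Theorem 3.2, with $\mathcal A$ the set of indices on which all lower testers accept. Thus $\mu(\mathcal A)=\bar p$.

To bound the agreement term, fix $h\in\mathcal H_E$ and its accepted transcript. Let $q_s\le p_s$ be the probability, within child $s$, that $U\in\mathcal A$ and $h_U$ equals the pair actually read. Call child $s$ *marked* if $p_s>\epsilon$ and $\tau_s$ is one of its suspects. We divide the children into four types.

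1. *Unmarked children.* If $p_s\le\epsilon$, then $q_s\le\epsilon$. Otherwise $\tau_s$ is not a suspect, so the leaves with $\tilde y_v$ in their lists contribute at most $2^{-b}p_s$ to $q_s$. The remaining leaves contribute at most $2^{1-b}p_s+2\epsilon$, because (3) fails for them. In both cases $q_s\le3\cdot2^{-b}p_s+2\epsilon$.

2. *Marked children with no marked child among the $2^b$ preceding members of their class.* A class with $N$ members has at most $1+2^{-b}N$ of these. Values of $p_s$ within a class differ by a factor of at most $2$. So these children contribute at most $Z+2^{1-b}\sum_sp_s$ to $\sum_sq_s$.

3. *Other marked children $s'$ for which $r_{s'}\ne\mathrm{pred}(\tau_s,s')$*, where $s$ is the preceding marked child in the same class. By Lemma 6.2, there are at most $\epsilon T$ of these in each class.

4. *The remaining marked children.* Under such a child, every claimed symbol $\tilde z_v$ is forbidden. So $h$ agrees with the play only at leaves that actually received forbidden symbols. These children contribute at most $f_ET$ in total.

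Summing, and using $T\ge1/\epsilon$, we get
$$\frac1T\sum_sq_s\le5\cdot2^{-b}\bar p+f_E+4Z\epsilon.$$
Theorem 3.2 now gives $p_E\le22\cdot2^{-b}\bar p+4f_E+17Z\epsilon$. If $P_i$ is the average of $p_E$ over nodes of height $i$, then
$$P_0=1,\qquad P_i\le22\cdot2^{-b}P_{i-1}+4f+17Z\epsilon.$$
Since $22\cdot2^{-b}\le1/2$, the claim follows. ∎

Put $a_0=\lceil\log(M+1)\rceil$. For $L\le k$, we have $a_0=3b+O(\log k)$.

Against an adversary, take $a=a_0$, and let $L$ be the largest integer for which (4) is at most $k$. Then $L=\Theta(k^{1/3})$ and $Lb=k-O(k^{2/3})$. Since $2^a>M$, player $\forall$ can always avoid the forbidden symbols, making $f=0$. Also $34Z\epsilon\le2^{-Lb}$ for large $k$. Hence
$$\mathrm{val}\le(22^L+1)2^{-Lb}=2^{-k+O(k^{2/3})}.$$

Against a random opponent, take $a=a_0+Lb$, and again maximize $L$. Now $L=\Theta(k^{1/3})$ and $Lb=k/2-O(k^{2/3})$. For every strategy of $\exists$ we have $\mathbb Ef\le M2^{-a}\le2^{-Lb}$. Hence
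$$\mathrm{rval}\le(22^L+9)2^{-Lb}=2^{-k/2+O(k^{2/3})}.\qquad∎$$

## 7. $\Pi_2^p$-hardness of the covering radius

Let a binary linear code be given by a parity-check matrix of full row rank. Its covering radius $\rho$ is the least number such that every syndrome is a sum of at most $\rho$ columns.

**Theorem 7.1.** For every constant $1\le g<2$, it is $\Pi_2^p$-hard, given a code and an integer $d$, to distinguish $\rho\le d$ from $\rho>gd$.

The passage from labels to columns combines the set systems of Lund and Yannakakis [18] with a device from [9], in which a chosen set can correct any syndrome on its elements.

*Proof.* We reduce from $\forall y\,\exists z\,\phi(y,z)$. Choose $\epsilon\le 1/2$, with $1/\epsilon$ an integer and $(2-\epsilon)/(1+3\epsilon)\ge g$. Put
$$\tau=\epsilon^2/4,\qquad\delta=\epsilon^4/8,\qquad\gamma=\epsilon^8/400.$$

**The game.** Choose $K$ with $2^{1-K}\le\delta\gamma$. Theorem 2.4 gives a code of length $n$ over the alphabet $\mathbb F_2^K$ that is list decodable from agreement $\delta\gamma$. Let $\Sigma$ be the set of $(1/\delta)$-tuples over $\mathbb F_2^K$. We write $a\in S$ when $a$ is an entry of the tuple $S$.

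A member of $\Sigma^n$ is a collection of $1/\delta$ words. Put it in $\mathcal H$ if every $y$ in the list of any of these words satisfies $\exists z\,\phi(y,z)$. This is an NP condition. Form the game of Lemma 3.1 with $\mu$ uniform on $[n]$, $\theta=1$ and $\eta=\gamma$. Its coins, including $i$, are uniform on a polynomial-size set $\Omega$.

Partition $\Omega$ in three ways: by $W$, by $V$, and by $U=U_i$. On every part place a $D$-regular expander whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. Choose the constant $D$ so that $\lambda\le\epsilon^3/8$ and $\lambda\sqrt{|\Lambda|}\le\gamma$ for every label set $\Lambda$ of the game. Call the three resulting graphs the $W$-, $V$- and $U$-graphs.

**Variables and labels.** Each $\omega\in\Omega$ has a $W$-variable with label set $\Lambda_{W(\omega)}$ and a $V$-variable with label set $\Lambda_{V(\omega)}$. It also has one *cell* in each of $1/\epsilon$ layers. Let $N=|\Omega|/\epsilon$ be the number of cells.

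A label of a cell is a tuple $(S,a,a_1,\dots,a_D)$, with $S\in\Sigma$ and the other entries in $\mathbb F_2^K$. We call $a$ its *value*. We require that $a\in S$, or that at most $\tau D$ of the $a_j$ equal $a$.

**Tests.** A test has a *head* variable and one or two *tail* variables. Each label of the head predicts an attribute of each tail's label.

- For every cell and every $j\le D$ there is a *neighbor test*. Its head is the cell, whose entry $a_j$ predicts the value of its $j$-th neighbor in the $U$-graph, in the same layer.
- For every $\omega$, layer, and choice of one edge from $\omega$ in each graph, there is a *game test*. Its head is the $W$-variable at the $W$-neighbor. A label $r$ predicts the label $\pi(r)$ of the $V$-variable at the $V$-neighbor, and the entry $S=\mathrm{dec}_i(r)$ of the cell at the $U$-neighbor. Here $\pi$ and $i$ are those of $\omega$.

Given a set of labels for each variable, a test *passes* if some label of the head has each of its predictions realized by some label of the corresponding tail.

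For each test, create one *element* for every choice of a set $A_v$ of attribute values for each tail $v$. A label of $v$ *covers* the element if its attribute lies in $A_v$. A label of the head covers it if none of its predictions lies in the corresponding $A_v$.

If a test passes, all its elements are covered. The converse also holds: take each $A_v$ to be the set of values not realized by the labels of $v$.

**The matrix.** There is one row per element, and there are $K$ rows per cell. For each variable, label, and subset of the elements covered by that label, create a column. It is the indicator of the subset, together with the label's value in the cell's rows if the variable is a cell.

Each variable occurs in a constant number of tests, so the matrix has polynomial size. Every value occurs in a label of every cell, and all tests pass when all labels are chosen. Hence the columns span the whole space.

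**Claim 7.2.** If the formula is true, then $\rho\le(1+3\epsilon)N$.

A syndrome assigns a target value to each cell. For $u\in[n]$, let $S_u\in\Sigma$ contain every target of frequency at least $\delta$ among the cells with $U=u$. Since $\mathcal H=\Sigma^n$, the string $(S_u)_u$ supplies consistent labels for all $W$- and $V$-variables.

Call a cell *exceptional* if its target $x$ is not in $S_u$ and more than $\tau D$ of its edges lead to cells with the same target. Within one layer and one part, a target outside $S_u$ has frequency at most $\delta/\epsilon$. By the expander mixing lemma, the fraction of directed edges whose two ends share such a target is at most $\delta/\epsilon+\lambda\le\epsilon\tau$. So at most $\epsilon N$ cells are exceptional.

Give each ordinary cell the label consisting of $S_u$, its target, and its neighbors' targets. Give each exceptional cell two labels. The first is formed in the same way, with $(x,\dots,x)$ in place of $S_u$. The second has entry $S_u$, value $0$, and all $a_j$ nonzero.

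All tests pass, and the values at each cell sum to its target. Assign each element on which the syndrome is $1$ to one chosen label that covers it. This selects one column per chosen label, and these columns sum to the syndrome. Their number is at most $(1+\epsilon)N+2|\Omega|=(1+3\epsilon)N$.

**Claim 7.3.** If the formula is false, then $\rho>(2-\epsilon)N$.

Let $x^*$ encode some $y$ for which no $z$ exists, and put $\Gamma=\{(u,S):x^*_u\in S\}$. Every word of a member of $\mathcal H$ agrees with $x^*$ on less than a $\delta\gamma$ fraction of positions. Hence $\mathrm{agr}(\Gamma)\le\gamma$.

Take the syndrome that is $1$ on all elements and $x^*_u$ on every cell with $U=u$. Suppose it is a sum of at most $(2-\epsilon)N$ columns. Their labels cover all elements, so all tests pass. In particular, every cell uses a column.

Call a cell *single* if it uses exactly one column. Its value must then be $x^*_u$. In some layer, at least an $\epsilon$ fraction of the cells are single. By the mixing lemma and convexity, at least an $\epsilon^2-\lambda$ fraction of the directed edges in that layer join two single cells.

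Call a single cell *good* if more than $\tau D$ of its edges lead to single cells. The fraction of good cells in the layer is at least $\epsilon^2-\lambda-\tau\ge\epsilon^2/2$. At a good cell, the neighbor tests force more than $\tau D$ of the $a_j$ to equal $x^*_u$. Its label therefore has $x^*_u\in S$.

Choose a random game test in this layer. By regularity, each of its three variables is at a uniform point of $\Omega$. The $W$- and $V$-variables together use at most $N=|\Omega|/\epsilon$ columns. So with probability at least $\epsilon^2/4$, the cell is good and the other two variables have at most $4/\epsilon^3$ labels each.

Choose random labels $r,r'$ from those two variables, using an arbitrary label for a variable that has none. Since the test passes,
$$\Pr[\pi(r)=r'\text{ and }(U_i,\mathrm{dec}_i(r))\in\Gamma]\ge\frac{\epsilon^2}{4}\Big(\frac{\epsilon^3}{4}\Big)^2=\frac{\epsilon^8}{64}.$$

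Given $\omega$, the labels $r$ and $r'$ are independent, and each distribution is an average over the neighbors of $\omega$. Replace each by the average over the whole part containing $\omega$. By the eigenvalue bound and Cauchy–Schwarz, each replacement has expected $\ell_1$-error at most $\lambda\sqrt{|\Lambda|}\le\gamma$.

The new distributions depend only on $W$ and on $V$, respectively. They are therefore strategies for the game, with success probability at least $\epsilon^8/64-2\gamma>3\gamma$. This contradicts Lemma 3.1 and proves the claim.

Taking $d=(1+3\epsilon)N$ proves the theorem. ∎

## References

[1] G. Arnon, A. Chiesa, and E. Yogev. Hardness of approximation for stochastic problems via interactive oracle proofs. *CCC*, 2022.

[2] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

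[3] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Probabilistically checkable debate systems and nonapproximability of PSPACE-hard functions. *Chicago J. Theoret. Comput. Sci.*, 1995.

[4] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.

[5] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

[6] I. Dinur and P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.*, 2013.

[7] A. Drucker. A PCP characterization of AM. *ICALP*, 2011. arXiv:1002.3664.

[8] A. Drucker. Efficient probabilistically checkable debates. *APPROX-RANDOM*, 2011.

[9] V. Guruswami, D. Micciancio, and O. Regev. The complexity of the covering radius problem. *Computational Complexity*, 2005.

[10] V. Guruswami and M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.

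[11] J. Håstad and S. Khot. Query efficient PCPs with perfect completeness. *Theory of Computing*, 2005.

[12] J. Håstad and A. Wigderson. Simple analysis of graph tests for linearity and PCP. *Random Structures & Algorithms*, 2003.

[13] I. Haviv, O. Regev, and A. Ta-Shma. On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory of Computing*, 2007.

[14] S. Hirahara and N. Ohsaka. Optimal PSPACE-hardness of approximating $q$-CSP reconfiguration. arXiv:2607.28099, 2026.

[15] S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

[16] K.-I. Ko and C.-L. Lin. Non-approximability in the polynomial-time hierarchy. Technical Report 94-2, SUNY Stony Brook, 1994.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[18] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

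[19] A. McLoughlin. The complexity of computing the covering radius of a code. *IEEE Trans. Inform. Theory*, 1984.

[20] E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *J. Comput. Syst. Sci.*, 2002.

[21] A. Rao. Parallel repetition in projection games and a concentration bound. *SIAM J. Comput.*, 2011.

[22] A. Samorodnitsky and L. Trevisan. A PCP characterization of NP with optimal amortized query complexity. *STOC*, 2000.

[23] A. Shamir. IP = PSPACE. *J. ACM*, 1992.

[24] A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 1992.
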